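# When Symmetric Matrix Balancing Can Stay Within the Observed Range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetric matrix balancing replaces an $n\times n$ matrix $M$ by a symmetric matrix with the same row sums. We ask when each new entry can be kept between the two observations $m_{ij}$ and $m_{ji}$, and how far the usual objectives can push it outside. Disagreements and adjustments are measured against one matrix $A$ of tolerances, whose diagonal limits changes to the diagonal of $M$. We show that every disagreement within tolerance can be settled within tolerance if and only if $z^TAz\ge0$ for all $z\in\{0,\pm1\}^n$. Over these tolerances, the best *linear* method enlarges the disagreement by a worst-case factor of $\Theta(\log n/\log\log n)$. The lower bound applies to quadratic and entropy objectives with any fixed positive weights. For the tolerance-weighted $q$th power objective, with $q\ge2$ and nonnegativity constraints slack, the worst-case factor is $\Theta((\log\Lambda/\log\log\Lambda)^{1/(q-1)})$, where $\Lambda$ is the total tolerance divided by the smallest row sum of $A$.

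---

A forecast of two-way traffic often contains two estimates of each demand, one from each end. The paper *Variations on Matrix Balancing for Telecommunication Demand Forecasting* [14] reconciles them by finding a nearby symmetric matrix with the original row sums. It reduces the continuous problem to the network models reviewed by Schneider and Zenios [11], and it obtains integer solutions through small changes to the diagonal.

That paper also suggests, in passing, an objective that charges nothing for values between the two estimates. For given data, testing whether this objective can be zero is a flow problem with interval bounds. (Compare Censor and Zenios [2].) Such a test leaves two questions unanswered:

- Which patterns of disagreement can always be reconciled within the observed ranges?
- When such a reconciliation exists, how badly can the standard objectives miss it?

The first question has a short answer by duality. The tolerances within any two disjoint groups of wirecenters must add up to at least the tolerances between them. This holds for every positive semidefinite tolerance matrix, and it has an integer version. For tolerances of rank one, the dual statement is the known inequality $E|X-Y|\le E|X+Y|$ for independent, identically distributed variables. (See Buja, Logan, Reeds and Shepp [1] and Lifshits, Schilling and Tyurin [5].) The cuts involved are those in Trevisan's bipartiteness ratio [13], which Soma, Ye and Yoshida [12] have characterized by flows.

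Most of our work concerns the second question, where the closest results are on oblivious routing. Räcke [10] shows that a linear routing comes within $O(\log n)$ of the optimal congestion. Florescu, Kyng, Probst Gutenberg and Sachdeva [3], improving on Kelner and Maymounkov [4], prove a factor of $O(\Phi^{-1}\log m)$ for least squares routing in graphs with $m$ edges and conductance $\Phi$. Both logarithms are necessary in their settings. Under our condition on the tolerances, the best linear balancing method does strictly better, and $\log n/\log\log n$ is the exact worst-case order. Equivalently, we find the order of the best constant in the inequality
$$\sum_{i,j}a_{ij}\|v_i-v_j\|\le\rho\sum_{i,j}a_{ij}\|v_i+v_j\| \tag{1}$$
for nonnegative positive semidefinite $A$ and vectors in an arbitrary normed space. We are not aware of an earlier determination of this order.

## 1 The Amplification Problem

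Let $M$ be a nonnegative $n\times n$ matrix. Write $M=T+H$, where $T=\frac12(M+M^T)$ contains the midpoints of the paired forecasts and $H=\frac12(M-M^T)$ records their disagreement. A symmetric matrix has the row sums of $M$ exactly when it is of the form $X=T+G$ with
$$G=G^T,\qquad G\mathbf 1=H\mathbf 1 .$$
We call such a $G$ a *correction* for $H$. The entry $x_{ij}$ lies between $m_{ij}$ and $m_{ji}$ if and only if $|g_{ij}|\le|h_{ij}|$.

A small example shows what can happen. The three matrices
$$\begin{bmatrix}1&2&2\\1&1&2\\1&1&1\end{bmatrix},\qquad
\begin{bmatrix}1&5/2&3/2\\5/2&1&1/2\\3/2&1/2&1\end{bmatrix},\qquad
\begin{bmatrix}2&2&1\\2&1&1\\1&1&1\end{bmatrix}$$
have the same row sums. Take the first to be $M$, so that every off-diagonal range is $[1,2]$. The second is the only symmetric solution with the original diagonal, and two of its three demands are out of range. The third stays in range by changing one diagonal element.

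To treat fixed and flexible diagonals together, we use a *tolerance matrix*. This is a symmetric nonnegative matrix $A$ with positive row sums $d_i$. For any matrix $Z$, let $\|Z\|_A$ be the least $c\ge0$ such that $|z_{ij}|\le c\,a_{ij}$ for all $i,j$, or $\infty$ if there is none. There are three natural choices to keep in mind:

1. $a_{ij}=|h_{ij}|$ for $i\ne j$ describes the observed ranges;
2. $A=T$ describes relative errors; and
3. $a_{ii}=0$ fixes the $i$th diagonal element.

A *rule* assigns a correction $G(H)$ to every antisymmetric $H$ with $\|H\|_A<\infty$. Its *amplification* is the least $c\ge0$, possibly infinite, such that $\|G(H)\|_A\le c\|H\|_A$ for all these $H$. Let $\kappa(A)$ be the smallest amplification of any rule, and let $\lambda(A)$ be the smallest amplification of a linear rule.

These definitions do not impose $X\ge0$. Nonnegativity holds whenever $\|G\|_A\,a_{ij}\le t_{ij}$ for all $i,j$, so it is automatic when demands are large compared with the adjustments. Throughout, $\sum_{i,j}$ runs over all ordered pairs, including those with $i=j$.

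## 2 Staying in Range

### 2.1 The best rule

For $\gamma\ge0$, we say that $A$ is *$\gamma$-assortative* if
$$z^TAz\ \ge\ -\gamma\sum_i d_i|z_i|\qquad\forall\,z\in\{0,\pm1\}^n. \tag{2}$$
When $\gamma=0$ we simply say *assortative*. With $a(S,S')=\sum_{i\in S,\,j\in S'}a_{ij}$, this means that
$$a(S,S)+a(S',S')\ge a(S,S')+a(S',S)$$
for all disjoint sets $S$ and $S'$. Every positive semidefinite tolerance matrix is assortative. A tolerance matrix with zero diagonal never is, which is our reason for allowing $\gamma>0$.

We will often pass between real vectors and their level sets, as in [5, 13]. For $y\in\Re^n$ and $t>0$, let $z_i(t)=\operatorname{sgn}y_i$ if $|y_i|>t$, and let $z_i(t)=0$ otherwise. Checking the possible signs gives
$$|y_i\pm y_j|=\int_0^\infty|z_i(t)\pm z_j(t)|\,dt. \tag{3}$$
Also define
$$\sigma(s,s')=\tfrac12\big(|s+s'|-|s-s'|\big)=\operatorname{sgn}(ss')\min\{|s|,|s'|\}.$$

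**Lemma 1** *If $A$ is $\gamma$-assortative, then for every $y\in\Re^n$,*
$$\sum_{i,j}a_{ij}\,\sigma(y_i,y_j)\ge-\gamma\sum_id_i|y_i|.$$

(Proof.) On $\{0,\pm1\}$ we have $\sigma(s,s')=ss'$. Apply (2) to $z(t)$ and integrate, using (3). ∎

**Theorem 1** *For every tolerance matrix,*
$$\kappa(A)=\max_{z\in\{0,\pm1\}^n\setminus\{0\}}\ \frac{\sum_{i,j}a_{ij}|z_i-z_j|}{\sum_{i,j}a_{ij}|z_i+z_j|},$$
*where a zero denominator gives $\infty$. If $0\le c<\kappa(A)$, then some antisymmetric $H$ with $|h_{ij}|=a_{ij}$ for all $i\ne j$ has no correction with $\|G\|_A\le c$. Moreover, $\kappa(A)\le1$ if and only if $A$ is assortative. If $A$ is $\gamma$-assortative with $\gamma<1$, then $\kappa(A)\le(1+\gamma)/(1-\gamma)$.*

(Proof.) Consider the polytopes
$$P=\{H\mathbf 1: H=-H^T,\ \|H\|_A\le1\},\qquad Q=\{G\mathbf 1:G=G^T,\ \|G\|_A\le1\}.$$
By scaling, a rule of amplification at most $c$ exists exactly when $P\subseteq cQ$. Put $N_\pm(y)=\sum_{i,j}a_{ij}|y_i\pm y_j|$. Since
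$$y^TH\mathbf 1=\tfrac12\sum_{i,j}h_{ij}(y_i-y_j),\qquad y^TG\mathbf 1=\tfrac12\sum_{i,j}g_{ij}(y_i+y_j), \tag{4}$$
the support functions of $P$ and $Q$ are $\frac12N_-$ and $\frac12N_+$. The inclusion therefore holds if and only if $N_-(y)\le cN_+(y)$ for all $y$. By (3), it suffices to check vectors in $\{0,\pm1\}^n$. This gives the formula. The ratio is never $0/0$, because
$$N_-(z)+N_+(z)\ge\sum_{i,j}a_{ij}(|z_i|+|z_j|)=2\sum_id_i|z_i|. \tag{5}$$

The polytope $P$ is the convex hull of the points $H\mathbf 1$ with $|h_{ij}|=a_{ij}$ off the diagonal. If $P\not\subseteq cQ$, one of these points lies outside $cQ$.

Finally, $N_+(z)-N_-(z)=2z^TAz$, so $\kappa(A)\le1$ is equivalent to assortativity. More generally, (2) and (5) give $N_--N_+\le\gamma(N_-+N_+)$, which rearranges to the last claim. ∎

Suppose that the midpoints follow a gravity model $t_{ij}=p_ip_jf(\operatorname{dist}(i,j))$, including on the diagonal. With Euclidean distances and exponential or Gaussian decay $f$, the matrix $T$ is positive semidefinite. The following guarantee then applies, regardless of the size of the network.

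**Corollary 1** *Suppose that $T$ is positive semidefinite with positive row sums, and that $|m_{ij}-m_{ji}|\le\varepsilon(m_{ij}+m_{ji})$ for all $i,j$, where $\varepsilon\le1$.*

*(a) There is a symmetric $X\ge0$ with the row sums of $M$ and $|x_{ij}-t_{ij}|\le\varepsilon t_{ij}$ for all $i,j$.*

*(b) Suppose also that $m_{ii}\le\gamma\sum_{j\ne i}t_{ij}$ for all $i$, where $\gamma<1$ and $\varepsilon'=\varepsilon\frac{1+\gamma}{1-\gamma}\le1$. Then there is a symmetric $X\ge0$ with the row sums and the diagonal of $M$, and with $|x_{ij}-t_{ij}|\le\varepsilon't_{ij}$ for all $i,j$.*

(Proof.) For (a), apply Theorem 1 with $A=T$. For (b), obtain $A$ from $T$ by setting the diagonal to zero. Then $z^TAz\ge-\sum_im_{ii}z_i^2$, so $A$ is $\gamma$-assortative. ∎

### 2.2 Integer solutions

The observed ranges of an integer matrix have integer endpoints, so rounding does not take us outside them. We use the averaging and alternate rounding of [14].

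**Theorem 2** *Let $M$ be a nonnegative integer matrix. Put $a_{ij}=\frac12|m_{ij}-m_{ji}|$ for $i\ne j$, and let the $a_{ii}$ be integers with $1\le a_{ii}\le m_{ii}$. If $A$ is assortative, there is a symmetric nonnegative integer matrix $X$ with the row sums of $M$ such that*
$$\min\{m_{ij},m_{ji}\}\le x_{ij}\le\max\{m_{ij},m_{ji}\}\quad(i\ne j),\qquad|x_{ii}-m_{ii}|\le a_{ii}. \tag{6}$$
*If $A$ is not assortative, then interchanging $m_{ij}$ and $m_{ji}$ for suitable pairs gives an instance that has no such $X$, even with real entries.*

(Proof.) The last statement follows from Theorem 1 with $c=1$. If $A$ is assortative, the same theorem gives a real solution. Hence the transportation problem with bounds (6), and with both row and column sums equal to $M\mathbf 1$, is feasible. Its data are integers, so it has an integer solution $Y$.

The matrix $\frac12(Y+Y^T)$ is symmetric and half-integer. It satisfies (6), and it has the required row sums and an integer diagonal. Its non-integer entries therefore form a loopless graph in which every degree is even. In each component, round alternately up and down along an Euler tour, treating $x_{ij}$ and $x_{ji}$ as one entry.

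An even tour preserves all row sums. An odd tour changes only the sum at its starting node, by $+1$ or $-1$ as we choose. We compensate on the diagonal, which can move by one in at least one direction without violating (6). ∎

For example, suppose that paired forecasts differ by at most one and that the diagonal of $M$ is positive. If the graph of disagreeing pairs has least eigenvalue at least $-2$, as complete graphs and line graphs do, then $a_{ii}=1$ makes $A$ positive semidefinite. We can then *select one of the two forecasts for every pair* and keep all row sums, while moving no diagonal element by more than one.

## 3 Paying the Penalty

We now turn to objectives that penalize every deviation from the midpoint. For $q\ge2$, consider the rule that solves

**[P$_q$]:**
$$\begin{aligned}\text{minimize}\quad&\sum_{i,j:\,a_{ij}>0}a_{ij}\,|g_{ij}/a_{ij}|^q\\ \text{subject to:}\quad&G\mathbf 1=H\mathbf 1,\quad G=G^T,\\&g_{ij}=0\ \text{ whenever } a_{ij}=0.\end{aligned}$$
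For $q=2$ this is the quadratic objective of [14] with weights $1/a_{ij}$. The behavior of the rule depends on the *spread*
$$\Lambda=\frac{\sum_id_i}{\min_id_i}\ \ge\ n .$$
For $N\ge16$ and $0\le\gamma\le\frac1{16}$, put
$$\varphi(N,\gamma)=\frac{\ln N}{\min\{\ln\ln N,\ \ln(1/\gamma)\}}\ \ge 1,$$
with $\varphi(N,0)=\ln N/\ln\ln N$. We will twice use the following fact for $x>0$ and $Y>1$:
$$x\ln x\le Y\quad\Longrightarrow\quad x\le2Y/\ln Y. \tag{7}$$
Indeed, a larger $x$ would exceed $\sqrt Y$, and then $x\ln x>Y$.

**Theorem 3** *Let $q\ge2$ and $n\ge16$.*

*(a) If $A$ is $\gamma$-assortative with $\gamma\le\frac1{16}$, the amplification of [P$_q$] is at most $48\,\varphi(\Lambda,\gamma)^{1/(q-1)}$.*

*(b) If $n$ is even, there is a positive semidefinite tolerance matrix with $\Lambda\le(3n+6)^n$ for which the amplification of [P$_q$] is at least*
$$\tfrac12(n-3)^{1/(q-1)}\ \ge\ \tfrac25\,\varphi(\Lambda,0)^{1/(q-1)}.$$

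The proof of (a) follows the growth of the level sets of the dual variables, as is done for electrical flows in [3, 4]. Here condition (2) makes the growth factor itself increase with the size of the dual variables. This is the source of the $\ln\ln\Lambda$.

(Proof.) Put $\alpha=q-1$ and $\psi(s)=\operatorname{sgn}(s)|s|^{1/\alpha}$. In both parts [P$_q$] is feasible, by Theorem 1. Its Lagrange conditions provide a vector $u$ such that
$$g_{ij}=a_{ij}\,\psi(u_i+u_j)\qquad\forall\,i,j. \tag{8}$$

(a) We may assume that $\|H\|_A=1$. Let $z(t)$ be the level vectors of $u$, and let $V(t)=\sum_id_i|z_i(t)|$. If $z_i(t)+z_j(t)$ is nonzero, it has the sign of $u_i+u_j$. Thus (4) and (8) give
$$\sum_{i,j}|g_{ij}|\,|z_i(t)+z_j(t)|=2z(t)^TG\mathbf 1=2z(t)^TH\mathbf 1\le2V(t). \tag{9}$$

Let $E_+(t)$ and $E_-(t)$ be the sums of $a_{ij}$ over ordered pairs with $z_i(t)z_j(t)=1$ and $-1$, respectively. A pair counted in $E_+(t)$ has $|u_i+u_j|>2t$, so (9) implies $E_+(t)\le V(t)/\psi(2t)$. Condition (2) then yields
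$$E_-(t)\le\Big(\frac1{\psi(2t)}+\gamma\Big)V(t). \tag{10}$$

Now let $s=4^\alpha$ and $t>s$. The ordered pairs $(i,j)$ with $|u_i|>t$ have total tolerance $V(t)$. Suppose that such a pair is not counted in $E_-(t-s)$. Then $u_j\operatorname{sgn}u_i\ge-(t-s)$. It follows that $|u_i+u_j|>s$ and $z_i(t)+z_j(t)\ne0$, so the pair contributes at least $4a_{ij}$ to the left side of (9). These pairs therefore have total tolerance at most $V(t)/2$. Hence $V(t)\le2E_-(t-s)$, and (10) gives
$$V(t)\le\Big(\frac2{\psi(2(t-s))}+2\gamma\Big)V(t-s). \tag{11}$$

Let $U=\max_i|u_i|$ and $C=\psi(U)$. By (8), $\|G\|_A\le2C$, so we may assume that $C\ge24$. Put
$$\xi=U/s=(C/4)^\alpha\ge6,\qquad k=\lceil\xi/2\rceil-1\ge\xi/3.$$
Apply (11) at $t=U/2+js$ for $j=1,\dots,k$. The last of these levels is below $U$, so its value of $V$ is at least $\min_id_i$. Consequently,
$$\frac1\Lambda\le\Big(\frac2C+2\gamma\Big)^{\xi/3}.$$
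Since $4\gamma\le\sqrt\gamma$, we obtain
$$\Lambda^{-3/\xi}\le\max\{4/C,\,4\gamma\}\le\max\{\xi^{-1/\alpha},\sqrt\gamma\}.$$
Thus either $\xi\ln\xi\le3\alpha\ln\Lambda$, or $\xi\le6\ln\Lambda/\ln(1/\gamma)$. Using (7) in the first case, both give $\xi\le6\alpha\,\varphi(\Lambda,\gamma)$. Since $(6\alpha)^{1/\alpha}\le6$ for $\alpha\ge1$,
$$\|G\|_A\le2C=8\xi^{1/\alpha}\le48\,\varphi(\Lambda,\gamma)^{1/\alpha}.$$

(b) Let $m=n/2$ and $K=6(m+1)=3n+6$. Index the wirecenters by $\pm1,\dots,\pm m$, and write $e_i$ for the unit vectors. Let $A$ be the sum of the matrices $bb^T$, where $b$ ranges over $e_1+e_{-1}$ and the vectors
$$K^{k-1}e_k+K^ke_{k+1},\qquad K^{k-1}e_{-k}+K^ke_{-(k+1)},\qquad k=1,\dots,m-1.$$
The network is a path whose tolerances grow toward both ends. For $1\le k<m$ we have $a_{k,k+1}=K^{2k-1}$, and the other entries of row $k$ sum to at most $3K^{2k-2}$. The only nonzero entries of row $m$ are $a_{mm}=K^{2m-2}$ and $a_{m,m-1}=K^{2m-3}$. The negative half is a mirror image.

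Define an antisymmetric $H$ with $\|H\|_A=1$ by
$$h_{1,-1}=1,\qquad h_{k,k+1}=h_{-k,-(k+1)}=(-1)^kK^{2k-1}.$$
If the solution of [P$_q$] has $\|G\|_A>m$, it already exceeds the claimed bound. Otherwise, the row sum equations and (8) give
$$|\psi(u_k+u_{k+1})-(-1)^k|\le\frac{3(m+1)}K=\frac12\quad(1\le k<m),\qquad|\psi(2u_m)|\le\frac12 .$$
Therefore $(-1)^k(u_k+u_{k+1})\ge2^{-\alpha}$ and $|2u_m|\le2^{-\alpha}$. The sum of the first $m-1$ left sides telescopes to $-u_1+(-1)^{m-1}u_m$, so $-u_1\ge(m-\frac32)2^{-\alpha}$. The same bound holds for $-u_{-1}$. On the central link,
$$|g_{1,-1}|/a_{1,-1}=|\psi(u_1+u_{-1})|\ge\tfrac12(n-3)^{1/\alpha}.$$

All row sums of $A$ lie between $K$ and $2K^{n-2}$, so $\Lambda\le K^n$. The function $\varphi(N,0)$ is increasing for $N\ge16$, and $n\ln K\ge K$ for $n\ge16$. Hence $\varphi(\Lambda,0)\le n\le\frac{16}{13}(n-3)$, which gives the final inequality. ∎

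Least squares can therefore move a demand $(n-3)/2$ tolerances from its midpoint on an instance that can be reconciled entirely within tolerance. On the other hand, part (a) shows that any exponent $q\ge1+\ln\ln\Lambda$ keeps the amplification below an absolute constant.

## 4 Drawing the Line

The example in Theorem 3 might be blamed on the weights. Every choice of positive quadratic weights gives a linear rule, so we now determine what linear rules can achieve.

### 4.1 A dual description

Theorem 1 identifies $\kappa(A)$ as the best constant in (1) for real numbers. Linear rules correspond to the same inequality for vectors. This is an analogue of the duality between multicommodity flows and metrics used by Linial, London and Rabinovich [6].

**Proposition 1** *If $\kappa(A)<\infty$, then $\lambda(A)$ is the least $\rho\ge0$ for which (1) holds for all vectors $v_1,\dots,v_n$ in every normed space.*

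(Proof.) Call a symmetric matrix *admissible* if it vanishes wherever $A$ does. Every vector in $\Re^n$ is the row sum vector of an admissible matrix. Otherwise (4) would give $y\ne0$ with $N_+(y)=0$. Then $N_-(y)>0$, contrary to $\kappa(A)<\infty$.

Let $f=(i,j)$ range over the pairs with $i<j$ and $a_f=a_{ij}>0$. A linear rule of finite amplification has the form $G(H)=\sum_fh_fG^f$, where $G^f$ is admissible and $G^f\mathbf 1=e_i-e_j$. Its amplification is
$$\max_{k,l:\,a_{kl}>0}\ \frac1{a_{kl}}\sum_fa_f|g^f_{kl}|. \tag{12}$$
For any vectors we have $v_i-v_j=\frac12\sum_{k,l}g^f_{kl}(v_k+v_l)$. Taking norms, multiplying by $2a_f$, and summing shows that (1) holds with the constant (12).

Conversely, suppose that (1) always holds with constant $\rho$. By linear programming duality, the minimum of (12) is
$$\max_\ell\ \sum_{f=(i,j)}a_f\,\nu_\ell(e_i-e_j).$$
Here $\ell$ ranges over the nonnegative admissible matrices with $\sum_{k,l}a_{kl}\ell_{kl}=1$, and
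$$\nu_\ell(r)=\min\Big\{\sum_{k,l}\ell_{kl}|g_{kl}|:\ G\text{ admissible},\ G\mathbf 1=r\Big\}.$$
This is a seminorm on $\Re^n$, so (1) applies to it after factoring out its null space. When $a_{kl}>0$, using only positions $(k,l)$ and $(l,k)$ shows that $\nu_\ell(e_k+e_l)\le2\ell_{kl}$. This includes the case $k=l$. Thus
$$\sum_fa_f\,\nu_\ell(e_i-e_j)\le\frac\rho2\sum_{k,l}a_{kl}\,\nu_\ell(e_k+e_l)\le\rho .\qquad∎$$

### 4.2 The upper bound

To apply Lemma 1 to vectors, we distribute the length of each vector among nearby centers, with exponentially decaying weights. The device is adapted from random partitions of metric spaces, such as those of Mendel and Naor [8] and Miller, Peng and Xu [9]. What matters here is that two close vectors retain a definite overlap, even when that overlap is small.

**Lemma 2** *Let $W=-W$ be a set of at most $2n$ nonzero vectors in a normed space. There are numbers $F_w(u)\ge0$, for $u,w\in W$, such that $F_{-w}(-u)=F_w(u)$ and $\sum_wF_w(u)=\|u\|$, and such that the overlap*
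$$J(u,u')=\sum_w\min\{F_w(u),F_w(u')\}$$
*has the following properties:*

*(i) $J(u,u')\le\frac32\|u+u'\|$;*

*(ii) if $\mu=\min\{\|u\|,\|u'\|\}$ and $\delta=\|u-u'\|$, then $\mu\,(4n)^{-5\delta/\mu}\le2J(u,u')+6\delta$.*

(Proof.) Put
$$\theta_w(u)=\begin{cases}(4n)^{-4\|u-w\|/\|w\|}&\text{if }\|u-w\|<\frac12\|w\|,\\0&\text{otherwise.}\end{cases}$$
Let $Z(u)=\sum_w\theta_w(u)$, and note that $Z(u)\ge\theta_u(u)=1$. Define $F_w(u)=\|u\|\,\theta_w(u)/Z(u)$. The two identities are immediate.

If $J(u,u')>0$, then both vectors are within $\frac12\|w\|$ of some $w$. Hence $\|u+u'\|\ge\|w\|$ and $J(u,u')\le\|u\|\le\frac32\|w\|$. This proves (i).

Property (ii) is clear when $\delta\ge\mu/6$. Suppose that $\delta<\mu/6$ and, without loss of generality, that $Z(u)\ge Z(u')$. Let $W_0$ consist of those $w$ with $\|u-w\|\le\frac14\|w\|$. Every other $w$ has $\theta_w(u)\le1/(4n)$, so
$$\sum_{w\in W_0}\theta_w(u)\ge Z(u)-\tfrac12\ge\tfrac12Z(u).$$
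For $w\in W_0$ we have $\|w\|\ge\frac45\mu$, and therefore $\|u'-w\|\le(\frac14+\frac5{24})\|w\|<\frac12\|w\|$. The triangle inequality now gives $\theta_w(u')\ge(4n)^{-5\delta/\mu}\theta_w(u)$. It follows that
$$\min\{F_w(u),F_w(u')\}\ge\mu\,(4n)^{-5\delta/\mu}\,\theta_w(u)/Z(u).$$
Summing over $W_0$ proves (ii). ∎

**Theorem 4** *If $n\ge16$ and $A$ is $\gamma$-assortative with $\gamma\le\frac1{16}$, then*
$$\lambda(A)\le1+80\,\varphi(n,\gamma).$$

(Proof.) By Theorem 1 and Proposition 1, it suffices to prove (1) with this constant. Given $v_1,\dots,v_n$, put
$$\delta_{ij}=\|v_i+v_j\|,\quad\mu_{ij}=\min\{\|v_i\|,\|v_j\|\},\quad D=\sum_{i,j}a_{ij}\delta_{ij},\quad S=\sum_{i,j}a_{ij}\mu_{ij}.$$
Since $\|v_i-v_j\|\le\delta_{ij}+2\mu_{ij}$, we need only show that $S\le40\,\varphi(n,\gamma)D$. We may assume that $S>0$.

Apply Lemma 2 to the nonzero vectors among $\pm v_1,\dots,\pm v_n$, and extend $F$ and $J$ by setting $F_w(0)=0$. For each $w$, define $y^w\in\Re^n$ by
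$$y_i^w=F_w(v_i)-F_w(-v_i).$$
By (i), $J(v_i,-v_i)=0$, so at most one of the two terms is nonzero. Together with the symmetry of $F$, this gives
$$\sum_w|y_i^w|=2\|v_i\|,\qquad\sum_w\sigma(y_i^w,y_j^w)=2J(v_i,v_j)-2J(v_i,-v_j).$$
Apply Lemma 1 to each $y^w$ and add. Using (i) and $\|v_i\|\le\mu_{ij}+\delta_{ij}$, we obtain
$$\sum_{i,j}a_{ij}J(v_i,-v_j)\le\sum_{i,j}a_{ij}J(v_i,v_j)+\gamma\sum_id_i\|v_i\|\le\tfrac32D+\gamma(S+D).$$

Next apply (ii) to the pairs $v_i,-v_j$ with $\mu_{ij}>0$. Jensen's inequality, with weights $a_{ij}\mu_{ij}/S$, gives the first inequality in
$$S\,(4n)^{-5D/S}\le\sum_{i,j:\,\mu_{ij}>0}a_{ij}\mu_{ij}(4n)^{-5\delta_{ij}/\mu_{ij}}\le9D+2\gamma(S+D)\le10D+2\gamma S.$$
In particular, $D>0$. For $x=S/D$ we conclude that
$$(4n)^{-5/x}\le\frac{10}x+2\gamma\le\max\Big\{\frac{20}x,\sqrt\gamma\Big\}.$$
Note that $\ln(4n)\le\frac32\ln n$. If the maximum is $\sqrt\gamma$, then $x\le15\ln n/\ln(1/\gamma)$. Otherwise $\frac x{20}\ln\frac x{20}\le\ln n$, and (7) gives $x\le40\ln n/\ln\ln n$. In both cases $x\le40\,\varphi(n,\gamma)$. ∎

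Unlike Theorem 3, this bound does not depend on the relative sizes of the tolerances.

### 4.3 The lower bound

We need networks that look bipartite near each node but have no strongly negative eigenvalue. These are supplied by a theorem of Lubotzky, Phillips and Sarnak [7]. Let $p$ and $r>2\sqrt p$ be distinct primes congruent to 1 modulo 4, with $p$ a square modulo $r$. Then there is a connected $(p+1)$-regular graph on $r(r^2-1)/2$ nodes whose girth is at least $2\log_pr$ and whose adjacency eigenvalues are all at least $-2\sqrt p$.

**Theorem 5** *There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and $0\le\gamma\le\frac1{16}$, there is a $\gamma$-assortative tolerance matrix of order at most $n$, with equal row sums, such that*
$$\lambda(A)\ge c\,\varphi(n,\gamma).$$
*It can be chosen with zero diagonal if $\gamma\ge1/\ln n$, and positive semidefinite otherwise.*

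(Proof.) Put $\eta=\max\{\gamma,1/\ln n\}$. Choose a prime $p\equiv1\pmod4$ with $4/\eta^2\le p=O(1/\eta^2)$. Since $4p=O(\ln^2n)$, the Siegel–Walfisz theorem on primes in progressions provides, for large $n$, a prime $r\equiv1\pmod{4p}$ between $\frac12n^{1/3}$ and $n^{1/3}$. By quadratic reciprocity, $p$ is a square modulo $r$.

Let $B$ be the adjacency matrix of the resulting graph, and let $R=\lfloor\log_pr\rfloor$. The girth is at least $2R$. For large $n$ we have $1\le R\le\ln n$ and
$$R=\Theta\Big(\frac{\ln n}{\ln(1/\eta)}\Big)=\Theta(\varphi(n,\gamma)).$$

Take $A=B+\beta I$, with $\beta$ chosen as follows. If $\gamma\ge1/\ln n$, let $\beta=0$. Then (2) holds because $2\sqrt p\le\gamma(p+1)$. Otherwise, let $\beta=2\sqrt p$, so that $A$ is positive semidefinite. In both cases $\beta/(p+1)\le1/\ln n$.

To each node $i$ assign a vector $v_i$ with one coordinate for each node $k$, given by
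$$(v_i)_k=(-1)^{\operatorname{dist}(k,i)}\max\{R-\operatorname{dist}(k,i),\,0\}.$$
We use the maximum norm, so $\|v_i\|=R$. Let $i$ and $j$ be adjacent. Coordinate $i$ shows that $\|v_i-v_j\|\ge2R-1$.

The distances from any node $k$ to $i$ and $j$ differ by at most one. They cannot be equal and less than $R$, since the graph would then contain an odd cycle of length at most $2R-1$. Thus the $k$th coordinates either both vanish or cancel to within one. Hence $\|v_i+v_j\|\le1$, and Proposition 1 gives
$$\lambda(A)\ge\frac{(p+1)(2R-1)}{(p+1)+2R\beta}\ge\frac{2R-1}3.\qquad∎$$

The obstruction extends to the usual nonlinear objectives, because their solutions are linear to first order.

**Corollary 2** *Let $A$ be as in Theorem 5. Consider forecasts $M=A+\varepsilon H$, where $H$ is antisymmetric and $|h_{ij}|=a_{ij}$ for $i\ne j$. Let $X_\varepsilon$ minimize $\sum_{a_{ij}>0}f_{ij}(x_{ij})$ over the symmetric nonnegative matrices that have the row sums of $M$ and vanish wherever $A$ does. Suppose that the $f_{ij}$ are fixed convex functions, twice continuously differentiable near $a_{ij}$, with $f_{ij}'(a_{ij})=0$ and $f_{ij}''(a_{ij})>0$. Then, for some such $H$,*
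$$\lim_{\varepsilon\downarrow0}\frac{\|X_\varepsilon-A\|_A}\varepsilon\ge c\,\varphi(n,\gamma).$$

(Proof.) At $\varepsilon=0$ the optimum is $A$, and all of the variables are positive. The Hessian is positive definite there, and the row sum map is onto by the proof of Proposition 1. The implicit function theorem therefore applies to the Lagrange conditions. By convexity, the solution it provides is the unique optimum. Thus
$$X_\varepsilon=A+\varepsilon G(H)+o(\varepsilon),$$
where $G(H)$ is the admissible correction that minimizes $\sum f_{ij}''(a_{ij})g_{ij}^2$. This is a linear rule, so its amplification (12) is at least $\lambda(A)$. That amplification is attained by a suitable choice of signs $h_{ij}=\pm a_{ij}$. ∎

In these instances $T=A$. The corollary covers the quadratic penalty $w_{ij}(x-t_{ij})^2$ and the entropy penalty $w_{ij}x(\ln(x/t_{ij})-1)$, for any fixed positive weights. With $\gamma=1/\ln n$ the diagonal is fixed, as in the main model of [14]. The best rule then has amplification at most $1+O(1/\log n)$, while each of these objectives has amplification $\Omega(\log n/\log\log n)$.

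## 5 Conclusions

Assortative tolerances are exactly those for which symmetry and the original row sums can always be obtained without enlarging the disagreement. Table 1 shows how much of this guarantee each kind of method retains. Its three orders are unchanged if we restrict attention to positive semidefinite tolerances. The upper bounds in the last two rows refer to rules without nonnegativity constraints.

| Method | Worst-case amplification |
|---|---|
| network flow with interval bounds | $1$ |
| best linear rule | $\Theta(\log n/\log\log n)$ |
| [P$_q$] with $q\ge2$ and spread at most $\Lambda$ | $\Theta\big((\log\Lambda/\log\log\Lambda)^{1/(q-1)}\big)$ |

Table 1: Amplification over assortative tolerance matrices.

When the spread is polynomial in $n$, least squares with weights $1/a_{ij}$ already has the best worst-case order available to a linear rule. A bounded factor requires a different shape of penalty, such as the interval objective suggested in [14] or a sufficiently high power.

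Special tolerances can admit better linear rules. If $A$ is a sum of matrices $bb^T$ with $b\ge0$, then $\lambda(A)\le2$. To see this, average the inequality $\|v_i-v_j\|\le\|v_i+v_k\|+\|v_j+v_k\|$ over $k$ with weights proportional to $b_k$, and apply Proposition 1. The path in Theorem 3(b) is of this form, so least squares with the natural weights can still be far from the best linear rule when the spread is large.
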